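\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\ic}{\mathrm{ic}}
\newcommand{\icc}{\widetilde{\mathrm{ic}}}
\begin{document}

\title{On positional pursuit by cops who cannot see each other}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider cops and robber with \emph{isolated} cops: each plays deterministically, knows the graph, sees his own position and the robber's, and receives no information about the other cops. Three coordinated cops win on every connected planar graph. We prove that no fixed number of isolated cops does so if they have bounded memory and no clock, even when the maximum degree is three. For every fixed $K\geq3$, the memory that $K$ isolated cops without a clock need on planar graphs with at most $n$ vertices is $\Theta(\log n)$ bits each. With a common clock, nine memoryless isolated cops suffice on planar graphs. However, there are graphs of cop number two on which $\Omega(n^{1/5})$ memoryless isolated cops are needed even with a clock.
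\end{abstract}

\section{Introduction}

The game of \emph{selfish cops and adversarial robber} (SCAR), due to Konstantinidis and Kehagias \cite{KK1}, hands each cop of the classic cops and robber (CR) game \cite{AF,NW,Qu} to a separate player. In \cite{KK2} the same authors ask when the trigger strategies equilibria of SCAR are \emph{positional}. They also introduce the \emph{state cop number} $c(G|s)$, the size of the smallest group of cops that can force capture from state $s$ whatever the other players do. Their positional strategies have no memory, but they read the entire state, so every cop still watches all the others.

Here we ask whether separate players can do without both memory and mutual observation. Call a cop \emph{isolated} if he observes only his own position and the robber's. Either resource alone lets $c(G)$ cops win, where $c(G)$ is the cop number: cops who see each other can play positionally, and an isolated cop with enough memory can compute where the others are. The natural test case is the theorem of Aigner and Fromme \cite{AF} that three cops win on every planar graph, because its basic tool, guarding a shortest path, needs neither resource.

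Our main result (Theorem \ref{thmMain}) is that for isolated cops with bounded memory and no clock, this theorem fails with any constant in place of three. For all $K$ and $\mu$ there is a planar graph of maximum degree three on which the robber evades any $K$ such cops with $\mu$ memory states each. For fixed $K$ the graph has size polynomial in $\mu$, which determines the necessary number of memory bits up to a constant factor. What the cops lack on planar graphs is synchronization: given a common clock, nine memoryless isolated cops win. In general graphs a clock does not suffice, and cop number two is compatible with a need for polynomially many memoryless isolated cops (Theorem \ref{thmClock}).

As in \cite{KK2}, all strategies are pure. This matters, since $c(G)$ cops performing random walks capture the robber with probability one \cite{KP}. Restrictions on what the cops know about the \emph{robber} have been widely studied (see the account in \cite{CDST}), but we know of no earlier work on the restriction considered here. The closest results concern traps for teams of finite automata exploring anonymous graphs \cite{DHK,FIRT,Ro}. There the automata are fixed before the graph and cannot recognize vertices. Here the strategies are chosen after the graph, and a cop always knows exactly where he and the robber are. We borrow the idea of evasion on many scales from work on fast robbers \cite{FGKNS}, although our robber has unit speed. Lemma \ref{lemShort} adapts Rackoff's argument for the covering problem in vector addition systems \cite{Ra}.

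\section{Preliminaries}

Throughout, $G=(V,E)$ is a finite, simple, connected, undirected graph with $n$ vertices. We write $N[x]$ for the closed neighborhood of $x$, and $d$ for the distance between vertices or vertex sets. For $A\subseteq V$ we put
\[
A[t]:=\{v\in V:d(v,A)\leq t\}.
\]
For disjoint $A,Y\subseteq V$, an \emph{$A$--$Y$ path} starts in $A$, ends in $Y$ and has no other vertex in $A\cup Y$. Logarithms have base two.

The cops $C_{1},\ldots,C_{K}$ are placed first. A \emph{round} consists of a move of the robber followed by a move of each cop. In round $1$ the robber's move is the choice of his starting vertex. In every other move a player stays put or crosses one edge. Capture occurs as soon as a cop and the robber share a vertex.

\begin{definition}
An \emph{isolated strategy with $\mu$ memory states} is a map
\[
\sigma:V\times\{1,\ldots,\mu\}\times V\rightarrow V\times\{1,\ldots,\mu\},\qquad(x,\alpha,y)\mapsto(x^{\prime},\alpha^{\prime}),
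\]
with $x^{\prime}\in N[x]$. A cop at $x$ with memory state $\alpha$, who sees the robber at $y$, moves to $x^{\prime}$ and takes memory state $\alpha^{\prime}$. If $\mu=1$ the strategy is \emph{positional}. A \emph{clocked} isolated strategy is a sequence $\sigma_{1},\sigma_{2},\ldots$ of such maps, of which $\sigma_{t}$ is used in round $t$.
\end{definition}

\begin{definition}
The \emph{isolated cop number} $\ic_{\mu}(G)$ is the least $K$ such that $K$ cops, given suitable starting vertices, initial memory states and isolated strategies with $\mu$ memory states, capture the robber however he plays. With clocked strategies we obtain $\icc_{\mu}(G)$.
\end{definition}

Different cops may use different strategies, and these may depend on $G$ in any way. Clearly $c(G)\leq\icc_{\mu}(G)\leq\ic_{\mu}(G)\leq n$.

Suppose the cops' strategies are fixed and unclocked. A \emph{configuration} lists the vertices of all players and the memory states of the cops between two rounds. From a configuration, the play is determined by the robber's \emph{walk}. A walk may include pauses, and its \emph{length} is its number of rounds. It is \emph{safe} if no capture occurs along it. A configuration is \emph{losing} if no infinite safe walk starts from it. Every configuration reached by a safe walk from a losing one is losing.

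\begin{remark}
\label{remRace}\normalfont Suppose the robber is at distance $w$ from a set $Y$ and every cop is at distance greater than $w$ from $Y$. Then running along a shortest path to $Y$ is safe, and no cop enters $Y$ meanwhile. Indeed, the robber's $t$-th move brings him to distance $w-t$ from $Y$, while the cops remain farther away during the first $t$ rounds.
\end{remark}

We use three known facts. First, $c(G)$ cops have a winning profile of strategies that depend only on the current positions of all players (see, e.g., \cite{KK1}). Second, $c(G)\leq3$ for planar $G$ \cite{AF}. Third, the vertices of a planar graph $G$ can be partitioned into shortest paths of $G$ so that contracting these paths gives a graph of treewidth at most $8$ \cite{PS}.

\section{Analysis}

Section \ref{secUpper} collects the cases in which few isolated cops suffice. Section \ref{secPlanar} proves the main theorem, on planar graphs without a clock. Section \ref{secClock} treats clocked strategies on graphs of cop number two.

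\subsection{Case: large memory, or $G$ planar with a clock or extra cops\label{secUpper}}

\begin{proposition}
\label{propMem}If $\mu\geq n^{c(G)-1}$ then $\ic_{\mu}(G)=c(G)$.
\end{proposition}

\begin{proof}
Fix a winning profile for $c(G)$ cops that depends only on current positions. Each cop stores the positions of the others. On seeing the robber's move he computes all the moves prescribed by the profile, makes his own and stores the rest.
\end{proof}

\begin{proposition}
\label{propPlanar}If $G$ is planar then $\icc_{1}(G)\leq9$ and $\ic_{1}(G)\leq9(1+\log n)$.
\end{proposition}

\begin{proof}
Every cop captures the robber whenever he can do so in one move. Otherwise he follows the rules below, and stays put if none applies.

We first recall how a shortest path $P=(v_{0},\ldots,v_{\ell})$ is guarded \cite{AF}. The \emph{image} of a robber at $y$ is $v_{i}$, where $i=\min(d(v_{0},y),\ell)$. Under the rule $g_{P}$, a cop outside $P$ steps towards $P$, and a cop on $P$ steps along $P$ towards the image, or stays on it. The image moves by at most one step per round. Hence within $2n$ rounds the cop ends a round on it, and we then call $P$ \emph{guarded}. A robber who steps on a guarded path is captured in that round; otherwise $g_{P}$ keeps the path guarded.

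Partition $G$ into shortest paths so that the contracted graph $H$ has treewidth at most $8$.

\medskip\noindent\underline{I. With a clock.} Take a rooted tree decomposition of $H$ with bags of size at most $9$. Color the paths with nine colors so that paths in a common bag have different colors. Let $\tau(y)$ be the node nearest the root whose bag contains the path through $y$. Divide time into phases $0,1,\ldots$ of $2n$ rounds each. In phase $j$, with the robber at $y$, cop $C_{i}$ looks at the bag of the ancestor of $\tau(y)$ at depth $j$ (possibly $\tau(y)$ itself), and applies $g_{P}$ to its path $P$ of color $i$.

We claim that, until capture, $\tau(y)$ stays throughout phase $j$ in the subtree of a single node $\beta_{j}$ of depth $j$. This is clear for $j=0$. If it holds for $j$, then all paths in the bag of $\beta_{j}$ are guarded at the end of phase $j$, so $\tau(y)$ then lies in the subtree of a child $\beta_{j+1}$. The robber can leave this subtree only by stepping on a path common to the bags of $\beta_{j}$ and $\beta_{j+1}$, and these paths remain guarded by the same cops. This proves the claim. Since the tree is finite, capture occurs.

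\medskip\noindent\underline{II. Without a clock.} Every subgraph of $H$ has a separator of at most $9$ vertices that leaves components of at most half its order. Let $H$ be the only piece of generation $0$. The pieces of generation $j+1$ are the components obtained by deleting such a separator from each piece of generation $j$. There are at most $1+\log n$ generations. Assign nine cops to each. When the robber's path belongs to a piece of their generation, they apply $g_{P}$ to the paths of its separator. By induction on $j$, an uncaptured robber is eventually confined to one piece of generation $j$. So he is captured.
\end{proof}

\subsection{Case: $G$ planar, with bounded memory and no clock\label{secPlanar}}

\begin{theorem}
\label{thmMain}For every $K\geq2$ there is a constant $\kappa_{K}=2^{K^{O(K)}}$ with the following property. For every $\mu\geq1$ there is a planar graph $G$ of maximum degree three, with at most $(2\mu)^{\kappa_{K}}$ vertices, such that $\ic_{\mu}(G)>K$.
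\end{theorem}

The graph is a hierarchy of clusters joined by very long paths, and a cop on such a path blocks only one of the robber's many routes. A cop who guards a cluster from outside must cross such a path in order to join the chase inside. He cannot tell whether his colleagues have arrived, so his departure is triggered by the robber's moves alone. The robber can make these moves before the colleagues get there.

We fix $K$ and $\mu$ for the proof.

\subsubsection{The graph}

\begin{definition}
\label{defCross}A \emph{$(P,M)$-crossbar} is a connected plane graph with positive integer edge lengths, with $P$ \emph{outer terminals} and $M$ \emph{inner terminals}, such that:
\begin{enumerate}
\item the outer terminals have degree one and lie on the outer face, and all nonterminal vertices have degree at most three;
\item for every inner terminal $a$ and every terminal $b\neq a$ there is a unique shortest path from $a$ to $b$, called a \emph{chord}, and it contains no third terminal;
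\item every edge at an inner terminal $a$ is the first edge of exactly one chord from $a$.
\end{enumerate}
\end{definition}

Crossbars exist for all $P\geq0$ and $M\geq3$. They are obtained by joining $P+M$ points of a circle by straight segments; see Lemma \ref{lemCross}. An inner terminal has degree $P+M-1$. Any other walk between the ends of a chord is longer than the chord by at least $1$.

Put
\[
b_{0}:=1,\qquad b_{m+1}:=1+Kb_{m},\qquad D:=b_{K+1}+1,\qquad P_{j}:=(D-j)(K+1).
\]
For $j=0,\ldots,D$ we define a \emph{cluster of level $j$}. It is a connected plane graph with $n_{j}$ vertices, of which $P_{j}$ are designated as \emph{ports} and lie on the outer face. A cluster of level $0$ is a cycle of $P_{0}$ ports. Given $n_{j}$ with $j<D$, set $t_{j,0}:=n_{j}$ and
\begin{equation}
t_{j,i}:=t_{j,i-1}+n_{j}\,\mu^{i}\bigl(n_{j}+P_{j}(2n_{j}+t_{j,i-1})\bigr)^{i}\qquad(1\leq i\leq K), \label{eqT}
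\end{equation}
and let
\[
T_{j}:=t_{j,K},\qquad r_{j}:=7T_{j}.
\]
A cluster of level $j+1$ is obtained from a $(P_{j+1},K+2)$-crossbar in two steps.
\begin{enumerate}
\item Replace every edge of length $\ell$ by a path with $4r_{j}\ell$ edges.
\item Replace every inner terminal by a cluster of level $j$. Attach the $P_{j+1}+K+1=P_{j}$ paths that ended at the terminal to the ports of this cluster, one to each port, in cyclic order.
\end{enumerate}
The ports of the new cluster are the outer terminals. The $K+2$ inserted clusters are its \emph{children}, and we speak accordingly of parents, ancestors and siblings. The paths attached to a child in step 2 are the \emph{legs} of that child.

Let $G$ be the cluster of level $D$. It is planar and has maximum degree three. From now on a cluster means one of the copies inside $G$, identified with its vertex set. For a cluster $Q$ of level $j$ we write $n(Q),T(Q),r(Q)$ for $n_{j},T_{j},r_{j}$. If $Q$ has parent $Q^{\prime}$, then
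\begin{equation}
n(Q)\leq T(Q),\qquad28\,T(Q)=4r(Q)\leq n(Q^{\prime}). \label{eqScale}
\end{equation}

The legs of $Q$ lie in $Q^{\prime}$ and have length at least $4r(Q)$. Their interior vertices have degree two, and every edge leaving $Q$ belongs to a leg. We use two consequences repeatedly.
\begin{itemize}
\item For $t<4r(Q)$, the set $Q[t]$ consists of $Q$ and the next $t$ vertices of each leg, and is contained in $Q^{\prime}$.
\item A path that leaves $Q$ and returns to it contains a whole leg. Hence shortest paths between vertices of $Q$ stay in $Q$, and have length less than $n(Q)$.
\end{itemize}

A \emph{target} of a cluster $A\neq G$ is a port of its parent, a sibling of $A$, or a sibling of an ancestor of $A$. The next lemma says that there is only one efficient way to leave $A$ for a given target.

\begin{lemma}
\label{lemExit}For every target $Y$ of $A$ there is a port $e(A,Y)$ of $A$ such that every $A$--$Y$ path starting at another port has length at least $d(A,Y)+4r(A)$. Moreover, if $B\neq G$ is $A$ or an ancestor of $A$, then distinct siblings $Y$ of $B$ have distinct ports $e(A,Y)$.
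\end{lemma}

\begin{proof}
We use downward induction on the level of $A$. Let $A^{\prime}$ be the parent of $A$.

\medskip\noindent\underline{I. $Y$ is a sibling of $A$ or a port of $A^{\prime}$.} The chord between the corresponding terminals gives an $A$--$Y$ path $W$ in $A^{\prime}$. Let $e(A,Y)$ be its first vertex. By Definition \ref{defCross}, distinct targets of this kind receive distinct ports.

Let $W^{\prime}$ be an $A$--$Y$ path from another port. If $W^{\prime}$ leaves $A^{\prime}$, its length is at least $4r(A^{\prime})\geq2n(A^{\prime})\geq d(A,Y)+4r(A)$. Otherwise, contracting the children of $A^{\prime}$ turns $W^{\prime}$ into the subdivision of a crossbar walk different from the chord. Then $W^{\prime}$ is longer than $W$ by at least $4r(A)$.

\medskip\noindent\underline{II. $Y$ is a sibling of a proper ancestor of $A$.} Then $Y$ is a target of $A^{\prime}$. Put $p:=e(A^{\prime},Y)$ and $e(A,Y):=e(A,p)$. Distinctness follows from Part I and the induction hypothesis. A shortest $A^{\prime}$--$Y$ path starts at $p$, so
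\[
d(A,Y)\leq d(A,p)+d(A^{\prime},Y).
\]
Take an $A$--$Y$ path from a port other than $e(A,Y)$, and split it at its last vertex $p^{\prime}$ in $A^{\prime}$. If $p^{\prime}=p$, the two parts have lengths at least $d(A,p)+4r(A)$ and $d(A^{\prime},Y)$. If $p^{\prime}\neq p$, the second part alone has length at least
\[
d(A^{\prime},Y)+4r(A^{\prime})\geq d(A^{\prime},Y)+d(A,p)+4r(A).
\]
In both cases the required bound holds.
\end{proof}

\subsubsection{The robber's moves}

Fix arbitrary isolated strategies with $\mu$ memory states for the $K$ cops.

\begin{definition}
A noncapture configuration is \emph{good for} a cluster $Q\neq G$ if the robber is at a port $p$ of $Q$ and every cop in $Q[r(Q)]$ is on the leg of $Q$ attached to $p$.
\end{definition}

In such a configuration every cop is either behind the robber or far away. The next two lemmas move the robber down the hierarchy and back up.

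\begin{lemma}
\label{lemDown}Let $s$ be good for $Q$ and let $Y$ be a child of $Q$. Then a safe walk inside $Q$ leads from $s$ to a configuration good for $Y$.
\end{lemma}

\begin{proof}
The robber runs from his port $p$ along a shortest path to $Y$. This path has length $w<n(Q)$ and ends at $e(Y,p)$. In $w$ moves, a cop outside $Q[r(Q)]$ cannot reach $Q$, and any other cop can enter $Q$ only through $p$. So Remark \ref{remRace} applies.

Suppose a cop finishes in $Y[r(Y)]\subseteq Q$, on the leg attached to a port $p^{\prime}$ of $Y$. He has passed through $p$. His trajectory from $p$, continued along this leg, is a walk of length at most $d(Y,p)+r(Y)$ that meets $Y$ only at $p^{\prime}$. By Lemma \ref{lemExit}, $p^{\prime}=e(Y,p)$.
\end{proof}

\begin{lemma}
\label{lemUp}Let $Q_{0}\supsetneq Q_{1}\supsetneq\cdots\supsetneq Q_{i}$ be clusters, where $i\geq1$ and $Q_{1}$ is a child of $Q_{0}$. Suppose the robber is at a port $p$ of $Q_{i}$, and the vertex $x$ of each cop satisfies one of the following:
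\begin{enumerate}
\item[(a)] $d(x,Q_{0})\geq n(Q_{0})$;
\item[(b)] $n(Q_{l})\leq d(x,Q_{l})\leq2r(Q_{l})$ for some $l\in\{1,\ldots,i\}$;
\item[(c)] $x$ is on the leg of $Q_{i}$ attached to $p$, and $1\leq d(x,Q_{i})\leq r(Q_{i})$.
\end{enumerate}
Then a safe walk inside $Q_{0}$ leads to a configuration good for a sibling of $Q_{1}$.
\end{lemma}

\begin{proof}
A cop of type (b) or (c) stands on a leg of a cluster $A$, namely $A=Q_{l}$ or $A=Q_{i}$ respectively. Say that he \emph{blocks} a sibling $Y$ of $Q_{1}$ if this leg is attached to $e(A,Y)$. By Lemma \ref{lemExit} he blocks at most one of the $K+1$ siblings. Choose an unblocked sibling $Y$ and put $w:=d(p,Y)$. Since clusters are connected,
\begin{equation}
w<n(Q_{0}),\qquad w<d(Q_{l},Y)+n(Q_{l})\quad(1\leq l\leq i). \label{eqW}
\end{equation}

We check that $d(x,Y)>w$ for every cop. This is clear for type (a). For the other types, let $x$ lie on the leg of $A$ attached to the port $p^{\prime}\neq e(A,Y)$, at distance $t\leq2r(A)$ from $A$. Consider a shortest path from $x$ to $Y$.
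\begin{itemize}
\item If it starts towards $p^{\prime}$, its length is $t+d(p^{\prime},Y)$. For type (b) this exceeds $w$ by (\ref{eqW}), since $t\geq n(A)$. For type (c) it exceeds $w$ since $p^{\prime}=p$.
\item If it starts away from $p^{\prime}$, its length is at least $d(A,Y)+4r(A)-t$, which exceeds $w$ by (\ref{eqW}). Indeed, if the path meets $A$, it first traverses the rest of the leg. If it does not, adding the segment from $p^{\prime}$ to $x$ gives an $A$--$Y$ path from $p^{\prime}$, and Lemma \ref{lemExit} applies.
\end{itemize}
By Remark \ref{remRace} the robber safely runs to $Y$, and no cop enters $Y$.

Write $r:=r(Q_{1})=r(Y)$. The robber's path starts in $Q_{1}$ and has length $w<d(Q_{1},Y)+r$, so it ends at $e(Y,Q_{1})$. Suppose a cop finishes in $Y[r]\subseteq Q_{0}$, on the leg attached to a port $p^{\prime\prime}$ of $Y$. He is not of type (a), so he started in $Q_{1}[2r]$. Join a shortest path from $Q_{1}$ to his starting vertex, his trajectory, and the segment of the leg up to $p^{\prime\prime}$. This walk meets $Y$ only at $p^{\prime\prime}$ and has length at most $2r+w+r<d(Q_{1},Y)+4r$. By Lemma \ref{lemExit}, $p^{\prime\prime}=e(Y,Q_{1})$. So the final configuration is good for $Y$.
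\end{proof}

The next lemma is the only place where we use that the cops are isolated, have bounded memory and lack a clock. It says that whatever the robber can make nearby cops do, he can make them do quickly, except that some of them may end up far away. The induction follows Rackoff \cite{Ra}.

\begin{lemma}
\label{lemShort}Let $Q\neq G$ be a cluster and let a safe walk inside $Q$ lead from $s$ to $s^{\prime}$. Then there is a safe walk from $s$ of length at most $T(Q)$ which uses only vertices of the first walk, ends at the same vertex, and leaves each cop either at his vertex in $s^{\prime}$ or outside $Q[2n(Q)]$.
\end{lemma}

\begin{proof}
Let $Q$ have level $j$ and write $t_{i}:=t_{j,i}$. A cop's trajectory depends only on his own starting vertex, his starting memory state and the robber's walk. It is therefore unchanged if other cops are removed from the game. We prove by induction on $i$ that the statement holds, with $t_{i}$ in place of $T(Q)$, in the game with any $i$ of the cops. The case $i=K$ is the lemma.

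For $i=0$, shorten the walk to a path. Now let $i\geq1$. If a configuration of the game with $i$ cops occurs twice, delete the rounds between the two occurrences. This affects neither safety nor the final configuration, so we may assume that no configuration is repeated.

By (\ref{eqT}), there are at most $t_{i}-t_{i-1}$ configurations with the robber in $Q$ and all $i$ cops in $Q[2n(Q)+t_{i-1}]$. If the walk has length at most $t_{i}-t_{i-1}$, we are done. Otherwise, after at most $t_{i}-t_{i-1}$ rounds some cop $C$ is outside $Q[2n(Q)+t_{i-1}]$. Keep the walk up to that moment. Replace the remainder by the walk of length at most $t_{i-1}$ that the induction hypothesis gives for the other $i-1$ cops. During the new remainder $C$ stays outside $Q[2n(Q)]$, so in particular he makes no capture.
\end{proof}

\begin{remark}
\label{remKeep}\normalfont If a subset of $Q[2n(Q)]$ contains no cop in $s^{\prime}$, it contains none at the end of the shortened walk. In particular, if $s^{\prime}$ is good for a cluster $Q^{\prime}\subsetneq Q$, then so is the new final configuration, because $Q^{\prime}[r(Q^{\prime})]\subseteq Q$.
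\end{remark}

\subsubsection{Evasion}

We now show that winning cops can be lured towards a cluster in ever larger numbers as its level grows.

\begin{lemma}
\label{lemLure}Let $0\leq m\leq K+1$, let $Q\neq G$ be a cluster of level at least $b_{m}$, and let $s$ be a losing configuration good for $Q$. Then a safe walk inside $Q$ leads from $s$ to a configuration which
\begin{enumerate}
\item is good for a cluster $Q^{\prime}\subsetneq Q$ at most $b_{m}$ levels below $Q$, and
\item has at least $m$ cops in $Q[r(Q)]$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $m=0$ this is Lemma \ref{lemDown}. Assume the statement for some $m\leq K$, and suppose it fails for $m+1$, $Q$ and $s$. Call a configuration \emph{reachable} if a safe walk inside $Q$ leads to it from $s$. Reachable configurations are losing, and our supposition reads:
\begin{quote}
\textbf{(H)} A reachable configuration which is good for a cluster $Q^{\prime}\subsetneq Q$ at most $b_{m+1}$ levels below $Q$ has at most $m$ cops in $Q[r(Q)]$.
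\end{quote}
Let $s_{1}$ be any reachable configuration good for a child $Q_{1}$ of $Q$; one exists by Lemma \ref{lemDown}. We will find a safe walk inside $Q$ from $s_{1}$ to a configuration good for a sibling of $Q_{1}$. Repeating this forever gives an infinite safe walk from $s$, a contradiction.

\medskip\noindent\underline{I. Clearing the zones.} Put $Q_{0}:=Q$. Suppose the robber has reached a configuration $s_{i}$ which is good for a cluster $Q_{i}\subsetneq Q_{i-1}$ at most $1+(i-1)b_{m}$ levels below $Q$. Define the \emph{zone}
\[
Z_{i}:=Q_{i-1}[2n(Q_{i-1})]\setminus Q_{i}[r(Q_{i})],
\]
and call it \emph{empty} when it contains no cop. If $Z_{i}$ is empty in $s_{i}$, or if $i=K+1$, the process stops. Otherwise we construct \emph{stage $i$} of the walk in three steps.

\begin{enumerate}
\item Since $i\leq K$, the level of $Q_{i}$ is at least $b_{m}$. By the induction hypothesis, a safe walk inside $Q_{i}$ leads from $s_{i}$ to a configuration which is good for some $Q_{i+1}\subsetneq Q_{i}$ and has at least $m$ cops in $Q_{i}[r(Q_{i})]$. Here $Q_{i+1}$ is at most $1+ib_{m}\leq b_{m+1}$ levels below $Q$. The sets $Z_{i}$ and $Q_{i}[r(Q_{i})]$ are disjoint subsets of $Q[r(Q)]$. So by (H), $Z_{i}$ is empty at the end of this walk.

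\item Shorten this walk by Lemma \ref{lemShort}, applied to the cluster $Q_{i-1}$. The new walk has length at most $T(Q_{i-1})$ and still lies inside $Q_{i}$. By Remark \ref{remKeep}, it ends in a configuration good for $Q_{i+1}$ in which $Z_{i}$ is empty. Let $s_{i}^{\ast}$ be the first configuration along it in which $Z_{i}$ is empty. Choose a cop $C^{(i)}$ who was in $Z_{i}$ one round before $s_{i}^{\ast}$.

\item Keep this walk up to $s_{i}^{\ast}$, and shorten the remainder by Lemma \ref{lemShort}, now applied to $Q_{i}$. The new remainder has length at most $T(Q_{i})$ and ends in a configuration $s_{i+1}$ good for $Q_{i+1}$.
\end{enumerate}

Let the process stop at $s_{i}$. By (\ref{eqScale}), for each $l<i$ the number of rounds from $s_{l}^{\ast}$ to $s_{i}$ is at most
\begin{equation}
2T(Q_{l})+2T(Q_{l+1})+\cdots+2T(Q_{i-1})\leq4T(Q_{l}). \label{eqTime}
\end{equation}

\medskip\noindent\underline{II. The last zone is empty.} In $s_{l}^{\ast}$ the cop $C^{(l)}$ is at distance at least $r(Q_{l})=7T(Q_{l})$ from $Q_{l}$. By (\ref{eqTime}) he stays at distance at least $3T(Q_{l})>2n(Q_{l})$ until the process stops. All later zones lie in $Q_{l}[2n(Q_{l})]$, so from $s_{l}^{\ast}$ onwards he is in none of them. Hence the cops $C^{(1)},\ldots,C^{(i-1)}$ are distinct, and none of them is in $Z_{i}$ in $s_{i}$. If $i=K+1$, these are all the cops. Thus $Z_{i}$ is empty in $s_{i}$, whichever stopping condition applied.

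\medskip\noindent\underline{III. The escape.} Let $x$ be the vertex of a cop in $s_{i}$. For each $l\in\{1,\ldots,i\}$ the zone $Z_{l}$ was empty at most $4T(Q_{l})$ rounds earlier. Since $4T(Q_{l})$ is at most both $n(Q_{l-1})$ and $r(Q_{l})$, we get
\begin{equation}
d(x,Q_{l-1})\geq n(Q_{l-1})\qquad\text{or}\qquad d(x,Q_{l})\leq2r(Q_{l}). \label{eqAlt}
\end{equation}
Consider the least $l$ for which the first alternative holds. If $l=1$, the cop has type (a) in Lemma \ref{lemUp}. If $l>1$, the second alternative holds for $l-1$, so he has type (b), with the cluster $Q_{l-1}$. If there is no such $l$, then $x\in Q_{i-1}[n(Q_{i-1})]$. As $Z_{i}$ is empty, it follows that $x\in Q_{i}[r(Q_{i})]$; as $s_{i}$ is good for $Q_{i}$, the cop has type (c). Lemma \ref{lemUp} now takes the robber to a configuration good for a sibling of $Q_{1}$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmMain}]
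The sets $Q[r(Q)+1]$, for the $K+2$ children $Q$ of $G$, are pairwise disjoint. So one of them contains no cop initially. The robber starts at a port of this child $Q$. After round $1$ the configuration is good for $Q$, and $Q$ has level $b_{K+1}$. If this configuration were losing, Lemma \ref{lemLure} with $m=K+1$ would produce $K+1$ cops. Hence the robber has an infinite safe walk. The strategies, starting vertices and initial memory states were arbitrary, so $\ic_{\mu}(G)>K$. The bound on the number of vertices is Lemma \ref{lemSize}.
\end{proof}

\begin{corollary}
\label{corBounds}Consider planar graphs with at most $n$ vertices.
\begin{enumerate}
\item For $K\geq3$, the least $\mu$ such that all of them satisfy $\ic_{\mu}(G)\leq K$ lies between $\frac{1}{2}n^{1/\kappa_{K}}$ and $n^{2}$. Thus, for fixed $K$, $\Theta(\log n)$ bits per cop are necessary and sufficient.
\item The maximum of $\ic_{1}(G)$ over them is $\Omega\left(\frac{\log\log\log n}{\log\log\log\log n}\right)$ and $O(\log n)$.
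\end{enumerate}
\end{corollary}

\begin{proof}
The upper bounds follow from Propositions \ref{propMem} and \ref{propPlanar}. For the lower bounds, the graph of Theorem \ref{thmMain} has at most $n$ vertices whenever $(2\mu)^{\kappa_{K}}\leq n$. For $\mu=1$ this holds as soon as $\log\log n\geq\log\kappa_{K}=K^{O(K)}$.
\end{proof}

Returning to the SCAR game $\Gamma_{N}(G|s_{0},\gamma,\varepsilon)$, which has $N-1$ cops, we obtain the following.

\begin{corollary}
For all $N\geq4$ and $\mu\geq1$ there are a planar graph $G$ and a state $s_{0}$ with $c(G|s_{0})\leq3$ such that no profile of unclocked isolated cop strategies with $\mu$ memory states guarantees capture from $s_{0}$. For all $\gamma$ and $\varepsilon$, the robber escapes in every Nash equilibrium of $\Gamma_{N}(G|s_{0},\gamma,\varepsilon)$ in which all cops use such strategies.
\end{corollary}

\begin{proof}
Take the graph above with $K=N-1$. Place the cops in one child of $G$ and the robber, who has the move, at a port of another child $Q$. Three of the cops can force capture, so $c(G|s_{0})\leq3$. Whatever the memory states, the configuration is good for $Q$, so by Lemma \ref{lemLure} it is not losing. The robber's payoff is zero if he escapes and negative otherwise, so he escapes under every best response.
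\end{proof}

\subsection{Case: $c(G)=2$, with a clock\label{secClock}}

On planar graphs a clock restores a constant bound. In general it does not, because a cop may need a piece of the past that only another cop's position records.

\begin{theorem}
\label{thmClock}For every prime $q\geq17$ there is a graph $G_{q}$ with $2q^{5}+2q^{4}+1$ vertices such that $c(G_{q})=2$ and $\icc_{\mu}(G_{q})>q/(16\mu)$ for every $\mu\geq1$.
\end{theorem}

\begin{proof}
Let $F$ be the field with $q$ elements. For $y=(y_{0},y_{1},y_{2},y_{3})\in F^{4}$ call $y_{0}$ its \emph{color} and $y_{1}$ its \emph{label}. Define a symmetric relation on $F^{4}$ by
\[
y\sim w\iff y_{3}+w_{3}=y_{1}w_{1}+y_{2}w_{2}+y_{0}w_{1}^{2}+w_{0}y_{1}^{2},
\]
and put $N_{a}(y):=\{w:w\sim y,\ w_{0}=a\}$. This set has $q^{2}$ elements, one for each pair $(w_{1},w_{2})$, given by
\[
w_{3}=y_{0}w_{1}^{2}+y_{1}w_{1}+y_{2}w_{2}+ay_{1}^{2}-y_{3}.
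\]
For fixed $a$, distinct $y$ give distinct polynomials in $(w_{1},w_{2})$ of degree at most two. Subtracting two of them shows:
\begin{enumerate}
\item[(i)] if $x\neq y$, then $|N_{a}(x)\cap N_{a}(y)|\leq2q$;
\item[(ii)] if $x_{2}\neq y_{2}$, then the elements of $N_{a}(x)\cap N_{a}(y)$ have distinct labels.
\end{enumerate}

The graph $G_{q}$ has a vertex $z$ and, for each $y\in F^{4}$, a \emph{fiber} consisting of the vertices $y$, $p_{y}$, and $u_{y,a},v_{y,a}$ for $a\in F$. Its edges are as follows.
\begin{itemize}
\item Each $y\in F^{4}$ is joined to the other vertices of its fiber.
\item The vertex $z$ is joined to all $p_{y}$ and all $v_{y,a}$.
\item For every ordered pair of distinct $y\sim w$, the vertex $y$ is joined to $w$, to $v_{w,y_{0}}$ and to all $u_{w,a}$ with $a\neq y_{0}$. In addition, $p_{y}$ is joined to $u_{w,y_{1}}$.
\end{itemize}
The \emph{shadow} of a player in the fiber of $y$ is the vertex $y$. While a player avoids $z$, each of his moves leaves his shadow in place or moves it along an edge.

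\medskip\noindent\underline{I. Two coordinated cops win.} Both start at $z$, and capture whenever they can. Let the robber's first shadow be $y$. Cop $C_{1}$ moves to $p_{y}$. If the next shadow is again $y$, then $C_{1}$ moves to $y$. If it is $w\neq y$, then $C_{1}$ moves to $u_{w,y_{1}}$ and $C_{2}$ moves to $v_{w,y_{1}}$. Together they dominate $z$, $w$ and all neighbors of $w$ in $F^{4}$. So in the following round one of them moves onto the shadow, and the other returns to his previous vertex.

In both cases one cop is now on the shadow and the other is in $N[z]$. From here on the first follows the shadow, and the second goes to $z$ and stays there. The robber is then captured unless his next move ends at some $u_{x,a}$. In that case the first cop moves to $x$. Since $N[u_{x,a}]\subseteq N[x]\cup N[z]$, capture follows in the next round.

\medskip\noindent\underline{II. Isolated cops lose.} Fix $K$ clocked isolated strategies with $\mu$ memory states, where $K\mu\leq q/16$. For $w\in F^{4}$, let $L_{t}(w)$ be the set of all $a\in F$ such that some cop at $z$, in some memory state, would move to $v_{w,a}$ in round $t$ on seeing the robber at $w$. Then $|L_{t}(w)|\leq K\mu$. Call a pair $(y,a)$ \emph{$t$-open} if $y_{1}\notin L_{t}(w)$ for at least $q^{2}/2$ of the $w\in N_{a}(y)$. We claim that for all $y$, $a$ and $t$,
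\begin{equation}
\bigl|\{w\in N_{a}(y):(w,y_{1})\text{ is not }t\text{-open}\}\bigr|\leq4K\mu q. \label{eqOpen}
\end{equation}
To see this, count the pairs $(w,x)$ with $w\in N_{a}(y)$, $x\in N_{y_{1}}(w)$ and $w_{1}\in L_{t}(x)$. At most $q^{3}$ of them have $x_{2}=y_{2}$. There are at most $q^{3}$ choices of $x$ with color $y_{1}$ and $x_{2}\neq y_{2}$, and by (ii) each occurs in at most $K\mu$ pairs. So there are at most $2K\mu q^{3}$ pairs. Each $w$ counted in (\ref{eqOpen}) occurs in more than $q^{2}/2$ of them, which proves the claim.

The robber maintains the following invariant before round $t$.
\begin{quote}
He is at some $y\in F^{4}$, and there is a color $a$ such that $(y,a)$ is $t$-open and every cop in the fiber of $y$ is at $p_{y}$, at $u_{y,a}$, or at some $v_{y,b}$ with $b\neq a$.
\end{quote}
By (\ref{eqOpen}), more than $K$ vertices $y$ belong to a $1$-open pair. Choose one whose fiber contains no cop. The robber pretends to stand there before round $1$, and uses his first move as his starting vertex.

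In round $t$ he moves to a vertex $w\in N_{a}(y)\setminus\{y\}$ such that:
\begin{enumerate}
\item $y_{1}\notin L_{t}(w)$;
\item $(w,y_{1})$ is $(t+1)$-open;
\item $w\neq x$ and $w\not\sim x$ for every cop shadow $x\neq y$.
\end{enumerate}
At least $q^{2}/2$ elements of $N_{a}(y)$ satisfy the first condition. By (\ref{eqOpen}) and (i), the other requirements exclude at most
\[
4K\mu q+K(2q+1)+1<8K\mu q\leq q^{2}/2
\]
of them. So $w$ exists.

By the third condition no cop is in the fiber of $w$, and a cop can enter it in this round only from $z$ or from the fiber of $y$. From $z$ he reaches $p_{w}$ or, by the first condition, some $v_{w,b}$ with $b\neq y_{1}$. From $p_{y}$ he can reach only $u_{w,y_{1}}$. Since $w_{0}=a$, from $u_{y,a}$ he can reach at most $p_{w}$, and from $v_{y,b}$ with $b\neq a$ he cannot enter the fiber at all. Thus there is no capture, and the invariant holds for the pair $(w,y_{1})$ before round $t+1$.

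This proves the lower bound. In particular $\ic_{1}(G_{q})>1$, so $c(G_{q})\neq1$ by Proposition \ref{propMem}. Together with Part I this gives $c(G_{q})=2$.
\end{proof}

\section{Conclusion}

We asked whether cops who are separate players can win without watching each other and without remembering the past. The cop number gives no bound on how many such cops are needed, even on planar graphs. Table \ref{tabSum} lists our worst-case bounds for graphs with at most $n$ vertices.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|l|}\hline
$G$ & Memory states & Clock & Number of isolated cops\\\hline
any & $n^{c(G)-1}$ & no & $c(G)$\\\hline
planar & $n^{2}$ & no & at most $3$\\\hline
planar & $n^{o(1)}$ & no & unbounded\\\hline
planar & $1$ & no & $\Omega\bigl(\frac{\log\log\log n}{\log\log\log\log n}\bigr)$ and $O(\log n)$\\\hline
planar & $1$ & yes & at most $9$\\\hline
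$c(G)=2$ & $\mu$ & yes & $\Omega(n^{1/5}/\mu)$\\\hline
\end{tabular}
\caption{Bounds for deterministic isolated cops.}
\label{tabSum}
\end{table}

The two lower bounds have different causes. On planar graphs the cops fail because a guard cannot tell when to leave his post, and a clock removes this difficulty. On the graphs $G_{q}$ they fail because a cop cannot tell where to go, and a clock does not help.

Two questions remain open.
\begin{enumerate}
\item The memory needed by a fixed number of cops on planar graphs is determined up to a constant factor, but the number of positional cops is not. Where does it lie between the two bounds of Corollary \ref{corBounds}?
\item Our construction relies on clusters with many legs. Is $\ic_{1}(G)$ bounded on every class of graphs of bounded treewidth?
\end{enumerate}

\appendix

\section{Appendix}

It remains to construct the crossbars and to count the vertices of the graph of Section \ref{secPlanar}.

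\begin{lemma}
\label{lemCross}For all $P\geq0$ and $M\geq3$ there is a $(P,M)$-crossbar of total edge length $2^{(P+M)^{O(1)}}$.
\end{lemma}

\begin{proof}
Place the $P+M$ terminals on a circle, join every two by a straight segment, and put a vertex at each crossing point. Give the edges their Euclidean lengths. Each segment is the unique shortest path between its ends and contains no third terminal. The edges at a terminal correspond one to one to the other terminals.

Replace each crossing point by a small plane tree, attaching the old edges in their cyclic order so that all degrees are at most three. Do the same at each outer terminal, with one extra leaf in the outer face serving as the new terminal. A segment can pass through such a tree in only one way. So, if the new edges are short enough, all requirements of Definition \ref{defCross} hold except integrality. The graph has $h=O((P+M)^{4})$ edges.

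Now regard the $h$ lengths as unknowns. Require each to be at least $1$, and each chord to be shorter by at least $1$ than every other path with the same ends. These linear inequalities have coefficients in $\{0,1,-1\}$, and a large multiple of the present lengths satisfies them. The polyhedron they define lies in the positive orthant, so it has a vertex. By Cramer's rule, a positive integer multiple of this vertex is an integer solution with all entries at most $h!$.
\end{proof}

\begin{lemma}
\label{lemSize}With these crossbars, the graph of Section \ref{secPlanar} has at most $(2\mu)^{\kappa_{K}}$ vertices, where $\kappa_{K}=2^{K^{O(K)}}$ does not depend on $\mu$.
\end{lemma}

\begin{proof}
Both $D$ and $P_{0}$ are $K^{O(K)}$, and each crossbar used has at most $P_{0}+1$ terminals. So there is a number $\Lambda\geq K+2$, depending only on $K$, which bounds their total lengths and satisfies $\log\Lambda=K^{O(K)}$.

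Write $t:=t_{j,i-1}$. Since $P_{j}\leq n_{j}\leq t$, equation (\ref{eqT}) gives $t_{j,i}\leq2t(4\mu t^{2})^{K}$, and hence $2\mu t_{j,i}\leq(2\mu t)^{4K}$. With $\theta:=(4K)^{K}$ we obtain $2\mu T_{j}\leq(2\mu n_{j})^{\theta}$. Also,
\[
n_{j+1}\leq28\Lambda T_{j}+(K+2)n_{j}\leq29\Lambda T_{j}.
\]
Therefore $\log(2\mu n_{j+1})\leq\theta\log(2\mu n_{j})+\log(29\Lambda)$. Starting from $n_{0}=P_{0}$, we conclude that
\[
\log n_{D}\leq\theta^{D}\bigl(\log(2\mu)+\log(29\Lambda P_{0})\bigr)\leq\kappa_{K}\log(2\mu),
\]
where $\kappa_{K}:=\theta^{D}\bigl(1+\log(29\Lambda P_{0})\bigr)=2^{K^{O(K)}}$.
\end{proof}

\end{document}
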